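# The Causal ELBO of a Graph Auto-Encoder Is a Counterfactual Objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** An interventional variational graph auto-encoder (iVGAE) passes messages along a causal graph. It is trained with an evidence lower bound (ELBO) to reproduce the interventional distributions of a structural causal model (SCM). We ask how tight this bound can be when latent spaces and networks are unrestricted and the decoder has depth $L$. The answer depends on counterfactuals. With a one-layer encoder, on any DAG, a small gap forces the model to approximate the counterfactuals of an SCM. On every positive homogeneous chain, we show that the optimal gap decays in $L$ at exactly the fastest counterfactual decay rate compatible with the interventional distributions. We then give an SCM that a two-layer decoder generates exactly under all interventions, and determine to leading order its trade-off between accuracy and ELBO for encoders of any depth. Every exact decoder shallower than the graph has ELBO $-\infty$. At every fixed depth, the ELBO maximizers become singular to the truth as the graph grows. One encoder message against the edges removes the gap.

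## 1 Introduction

Neural-causal models use the causal graph to constrain a neural architecture (Xia et al., 2021). Zečević et al. (2021) proposed a compact instance, the iVGAE. Its encoder and decoder are graph neural networks (GNN) on the causal graph, and an intervention deletes incoming edges in both. They argue that this class can express interventions but not counterfactuals, and they train it with an ELBO under each intervention.

Expressivity is a property of the decoder, while training also involves the encoder. Both networks send messages from parents to children, so a node's latent code is chosen without seeing its descendants. This raises a question that expressivity results leave open: *if a shallow decoder generates every interventional distribution exactly, will the causal ELBO select it?* We study this question with unlimited data, unlimited width and perfect optimization.

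Our contributions are the following. (1) We convert any iVGAE with a one-layer encoder and a small gap into an SCM with nearly the same counterfactuals. (2) We find the exact exponential rate of its optimal gap on positive homogeneous chains. (3) We prove a trade-off between accuracy and ELBO that answers the question negatively. (4) We find, for each DAG, the depth at which this obstruction disappears. (5) We show that on chains a two-way encoder needs only interventional effects to decay.

## 2 Background and Related Work

**Notation.** The nodes $0,\dots,n$ of a DAG $G$ are in topological order, and $V_i$ takes values in a finite set $\Sigma_i$. Logarithms are natural. We write $H$, $I$, KL and TV for entropy, mutual information, relative entropy and total variation distance.

**Variational Inference.** Bayer et al. (2021) show that an encoder which omits future observations incurs a conditioning gap and can bias the learned model. This is the closest earlier work. Their gap is defined for a given generative model, whereas our lower bounds hold after optimizing over all latent representations. The distinction matters because a sufficiently deep decoder makes our gap zero. Shekhovtsov et al. (2022) characterize tight ELBOs for exponential-family encoders and decoders.

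**Graph Neural Networks.** With node identifiers and unrestricted layers, a GNN of depth $L$ computes arbitrary functions of its $L$-hop neighborhoods (Loukas, 2020). We define our models by this locality, so the lower bounds cover every width and weight-sharing scheme. Our constructions use identifiers and give each intervened node its value as a feature.

VACA (Sánchez-Martín et al., 2022) has the same encoder-decoder structure as the iVGAE. It defines counterfactuals by reusing latents across interventions, and it derives depth conditions from the paths a decoder must preserve. Javaloy et al. (2023) show that exactly fitted causal flows recover the noise of invertible SCMs. Neither work bounds the optimal ELBO.

**Causal Inference.** We consider Markovian SCMs (Pearl, 2009) with independent noises $U_i$ and kernels $P_i(v_i\mid v_{\mathrm{pa}(i)})$. A *regime* $\sigma=do(\mathbf X=\mathbf x)$, possibly empty, has distribution $P^\sigma$ and potential outcomes $V_i^\sigma$. The kernels determine the interventional level $\mathcal L_2$. They do not determine the joint law across regimes, which is the counterfactual level $\mathcal L_3$. Let $B_L^\sigma(i)$ be the set of nodes with a directed path of length at most $L$ to $i$ in the mutilated graph, including $i$.

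On a chain, an SCM is a sequence of independent random maps, as in Propp and Wilson (1996). Such couplings can be slower than mixing (Burdzy and Kendall, 2000). Our main example is a fixed-alphabet variant of a construction of Tsirelson, presented and refined by Ceillier and Leuridan (2014).

## 3 The ELBO-SCM Connection

**Definition 1 (iVGAE of Depth $L$.)** An iVGAE of depth $L$ consists of:

- a prior $\prod_i p_i(dz_i)$ on standard Borel spaces, common to all regimes;
- a decoder $\prod_i d_i^\sigma(v_i\mid z)$, where $d_i^\sigma$ depends on $z$ and $\sigma$ only through their restrictions to $B_L^\sigma(i)$;
- an encoder $\prod_i q_i^\sigma(dz_i\mid v)$.

The encoder is *forward* if $q_i^\sigma$ reads $v$ only at $i$ and its ancestors in the mutilated graph. It is *one-layer* if, in addition, each non-intervened node uses a kernel $q_i(dz_i\mid v_i,v_{\mathrm{pa}(i)})$ common to all regimes. It is *two-way of depth $K$* if $q_i^\sigma$ reads $v$ and $\sigma$ only within undirected distance $K$ of $i$.

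A single interventional GNN layer on the causal DAG is a one-layer encoder, and any stack of such layers is forward.

Let $Q^\sigma$ be the joint law of $(V,Z)$ obtained by encoding data from $P^\sigma$. Let $R^\sigma$ be the joint law obtained by decoding the prior, and let $R_V^\sigma$ be its $V$-marginal. The *gap* is

$$\Gamma^\sigma=\mathrm{KL}(Q^\sigma\|R^\sigma)=-H(P^\sigma)-\mathbb E[\mathrm{ELBO}]\ \ge\ \mathrm{KL}(P^\sigma\|R_V^\sigma).\tag{1}$$

Maximizing the causal ELBO therefore means minimizing the gap. With $T_i=(V_{\le i},Z_{\le i})$, the chain rule gives $\Gamma^\sigma=\sum_i(\varepsilon_i+\delta_i)$, where

$$\varepsilon_i=\mathbb E_Q\,\mathrm{KL}\big(Q(Z_i\mid T_{i-1})\,\|\,p_i\big),\qquad \delta_i=\mathbb E_Q\,\mathrm{KL}\big(Q(V_i\mid T_{i-1},Z_i)\,\|\,d_i\big).\tag{2}$$

The first term asks $Z_i$ to be exogenous. The second asks the decoder to follow the mechanism that the encoder implies.

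To compare regimes, draw one $Z$ from the prior and independent standard Gumbel variables $\xi_{i,v}$, as in Oberst and Sontag (2019). Define the decoded counterfactuals

$$\hat V_i^\sigma=\arg\max_v\,[\log d_i^\sigma(v\mid Z)+\xi_{i,v}].$$

For each $\sigma$, the vector $\hat V^\sigma$ has law $R_V^\sigma$.

**Theorem 1 (ELBO-SCM Conversion.)** *For every iVGAE with a one-layer encoder there is a Markovian SCM $\mathfrak C'$ on $G$, with noises $(Z_i,\xi_i)$, whose potential outcomes satisfy*

$$\mathrm{KL}(P^\sigma\|P^\sigma_{\mathfrak C'})\le\Gamma^\sigma,\qquad \Pr(\hat V_i^\sigma\ne V_i^\sigma)\le2\sqrt{\Gamma^\sigma}\qquad\text{for all }\sigma,i.$$

The constants are independent of the graph, the depth and the alphabets. All proofs are in the Appendix.

**Corollary 1 (Zero Gap.)** *The following are equivalent.*

1. *Some iVGAE of depth $L$ with a one-layer encoder has zero gap in every regime.*
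2. *In some Markovian SCM with the true kernels, each $V_i^\sigma$ almost surely equals a function of the restrictions of $U$ and $\sigma$ to $B_L^\sigma(i)$.*

Zečević et al. exclude $\mathcal L_3$-consistency for the iVGAE, to which they assign no joint law across regimes. Once latents are shared across regimes, a tight ELBO forces $\mathcal L_3$-consistency with some SCM that has the true kernels. This need not be the true SCM.

## 4 GNN Depth and Counterfactual Decay

We now quantify Corollary 1 on the chain $0\to1\to\dots\to n$. A *block* is an interval $[a,b]$ with $a$ a multiple of $L+1$ and $b=a+L+1\le n$. There are $k=\lfloor n/(L+1)\rfloor$ blocks. A chain is *positive homogeneous* if all edges carry the same strictly positive kernel $P$ on an alphabet $\Sigma$, and $V_0$ has the stationary law $\pi$.

**Definition 2 (Decay Rates.)** For such a chain let

$$\tau_t=\max_{x,x'}\mathrm{TV}\big(P^t(\cdot\mid x),P^t(\cdot\mid x')\big),\qquad \kappa_t=\min_{\mathfrak C}\max_{x,x'}\Pr\big(V_t^{do(V_0=x)}\ne V_t^{do(V_0=x')}\big).$$

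The minimum is over all Markovian SCMs with kernel $P$ on every edge. The *interventional* and *counterfactual decay rates* are $\lambda_2=\lim\tau_t^{1/t}$ and $\lambda_3=\lim\kappa_t^{1/t}$.

Both sequences are submultiplicative. Hence the limits exist, $\tau_t\ge\lambda_2^t$ and $\kappa_t\ge\lambda_3^t$. The coupling inequality gives $\lambda_2\le\lambda_3$.

Define the optimal gap per variable by

$$g_L=\limsup_{n\to\infty}\frac1n\inf\max_\sigma\Gamma^\sigma,$$

with the infimum over iVGAE of depth $L$ with one-layer encoders.

**Theorem 2 (Exact Rate.)** *For every positive homogeneous chain, $\lim_{L\to\infty}g_L^{1/L}=\lambda_3$. The same holds if only the observational gap is counted.*

Even on observational data, then, a counterfactual quantity governs the optimal ELBO. This changes when the encoder can look ahead.

**Proposition 1 (Look-Ahead Encoding.)** *Consider the first $n+1$ nodes of any infinite chain SCM. Fix $s\ge2$ and positive distributions $\pi_j$ on $\Sigma_j$. Some iVGAE of depth $2s-2$, with a two-way encoder of depth $s-1$, satisfies in every regime*

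$$\Gamma^\sigma\le\sum_{c=0,s,2s,\dots;\ c<n}\ \max_x\mathrm{KL}\big(P(V_{c+s}\mid do(V_c=x))\,\|\,\pi_{c+s}\big).$$

**Corollary 2 (Two-Way Rate.)** *Define $\tilde g_L$ like $g_L$, using two-way encoders of depth $L$. For every positive homogeneous chain,*

$$\lambda_2^2\le\liminf\tilde g_L^{1/L}\le\limsup\tilde g_L^{1/L}\le\lambda_2 .$$

## 5 Consistency and Estimation

A loose bound could still have a correct maximizer. The next example shows that here the maximizer is wrong, however deep the forward encoder is.

**Definition 3 (Point-Line SCM.)** Let $N\ge4$ be a power of two and let $0\le\theta\le N^{-2}$. Split the field $\mathbb F_N$ into halves $S,S'$. The alphabet $\Sigma_j$ consists of:

- the points $S\times\mathbb F_N$ if $j\equiv0\pmod 4$;
- the points $S'\times\mathbb F_N$ if $j\equiv2\pmod 4$;
- the $N^2$ non-vertical lines of $\mathbb F_N^2$ if $j$ is odd.

The root is uniform. Given $V_{j-1}=x$, with probability $1-\theta$ the variable $V_j$ is uniform on the set $A_j(x)\subset\Sigma_j$ of values incident to $x$. Otherwise it is uniform on $\Sigma_j$.

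Two points from opposite halves lie on exactly one non-vertical line. Hence, for even $j$, the point $V_{j+2}$ is uniform given $V_j$. Proposition 1 with $s=2$ and uniform $\pi_j$ gives the following.

**Corollary 3 (Exact Shallow Decoder.)** *The point-line SCM has an iVGAE of depth $2$, with a two-way encoder of depth $1$, whose gap is zero in every regime. Its decoder generates all interventional distributions exactly.*

Call a sample of a block $B$ *invalid* if some consecutive pair in it is not incident. Let $\eta_B$ be the probability of this event under $R_V^\sigma$.

**Theorem 3 (Accuracy-ELBO Trade-Off.)** *Consider the point-line SCM and put $\rho=(1-3/N)^{L+2}$.*

*(a) Every iVGAE of depth $L$ with a forward encoder satisfies, in every regime,*

$$\Gamma^\sigma\ge\sum_B\Big[\log N+\rho\log\frac1{\eta_B}-\log(3L+6)-4\Big],$$

*where the sum is over the blocks containing no intervened node.*

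*(b) For $L\ge2$ and $0<\eta\le1$, some iVGAE of depth $L$ with a one-layer encoder has*

$$\Gamma^\emptyset\le k\log N+(k+1)\log\frac1\eta$$

*and generates each block within TV distance $2\eta$ of its observational law.*

For $\theta=0$, the TV error on a block is at least $\eta_B$. So for fixed $L$ and large $N$ and $n$, accuracy $\eta$ costs $\log N+\log(1/\eta)$ nats per block to leading order. In particular, when $\theta=0$ and $L<n$, every exact decoder has expected ELBO $-\infty$ with every forward encoder.

**Corollary 4 (Inconsistency.)** *Fix $N$, $L$ and $C>0$. There is $\theta_0>0$ such that the following holds for $0\le\theta\le\theta_0$. If $\sigma$ intervenes on at most $k/4$ nodes, then every iVGAE of depth $L$ with a forward encoder and $\Gamma^\sigma\le Ck$ has*

$$\mathrm{TV}(R_V^\sigma,P^\sigma)\ge1-O(1/n).$$

The trivial model, which encodes to the prior and decodes uniformly, has gap $O(n)$. Suppose we maximize the summed ELBO of a fixed number of these regimes over any class of depth-$L$, forward-encoder models that contains it. Every maximizer then has gap $O(n)$, so it becomes singular to every distribution it was trained on. This happens even when the class contains the exact decoder. It also happens for strictly positive SCMs, and the single choice $N=4$, $\theta=0$ works for all $L$.

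For a general DAG, let $\ell(G)$ be the largest number of edges in an induced (chordless) directed path.

**Corollary 5 (Depth Threshold.)** *If $L\ge\ell(G)$, every SCM on $G$ has an iVGAE of depth $L$ with a one-layer encoder and zero gap in all regimes.*

*If $2\le L<\ell(G)$, there are an SCM on $G$ and a regime $\sigma$ with the following properties. A decoder of depth $2$ is exact in all regimes. Yet every iVGAE of depth $L$ with a forward encoder has $R_V^\sigma\ne P^\sigma$ or $\Gamma^\sigma=\infty$.*

The path-preservation condition of VACA uses the longest directed path. The threshold $\ell(G)$ can be much smaller: it equals $1$ on a complete DAG.

## 6 Illustration

The following values are consequences of the theorems and involve no experiments.

**Equal Rates.** Consider a binary chain that copies its parent with probability $r<1$ and otherwise tosses a fair coin. Then $\tau_t=r^t$ and $\kappa_1\le r$, so $\lambda_2=\lambda_3=r$.

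**Separated Rates.** Take $\theta>0$ and run the four phases of the point-line SCM in parallel. The state lies in $\Sigma_0\times\dots\times\Sigma_3$, and coordinate $j-1$ independently generates coordinate $j$ of the next state, modulo $4$. This chain is positive homogeneous. It is uniform after three steps, so $\lambda_2=0$. Distinct rows are at TV distance at least $1-2/N-2\theta$, so $\lambda_3\ge1-3/N$.

**Size of the Gap.** For the point-line SCM with $N=2^{16}$ and $L=2$, the best forward encoder has an observational gap between $4.6$ and $11.1$ nats per block. The two-way encoder has gap zero.

## 7 Conclusions and Future Work

An encoder that follows the causal edges pushes the latents toward exogenous noise. The decoder must then be deep enough to compute counterfactuals, even when only interventions are wanted. If it is too shallow, maximizing the ELBO can destroy interventional accuracy that the same decoder could attain.

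Our results assume finite alphabets, no hidden confounding and an independent prior. The exact rate is proved for one-layer encoders on positive homogeneous chains. It remains open for deeper forward encoders and branching graphs, as does the factor of two between the exponents in Corollary 2.

## Appendix A: Proofs

We use three elementary facts.

**(F1)** If $W$ is a function of $T$ and $\nu$ is a kernel, then

$$\mathbb E\,\mathrm{KL}(Q(X\mid T)\|\nu(\cdot\mid W))=I(X;T\mid W)+\mathbb E\,\mathrm{KL}(Q(X\mid W)\|\nu(\cdot\mid W)).$$

**(F2)** If $X\sim\nu$ and $Y\sim K_X$, then Pinsker's inequality and the triangle inequality give

$$I(X;Y)\ge2\sum_x\nu(x)\mathrm{TV}(K_x,\nu K)^2\ge\tfrac12\sum_{x,x'}\nu(x)\nu(x')\mathrm{TV}(K_x,K_{x'})^2.$$

**(F3)** A forward encoder generates $Z_{<i}$ from $V_{<i}$. Hence $Q(V_i\mid T_{i-1})=P_i(\cdot\mid V_{\mathrm{pa}(i)})$ for non-intervened $i$.

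Within a block $[a,b]$, write $W_j=(Z_{a+1},\dots,Z_j)$. The decoder at $b$ reads only $W_b$. All information quantities are computed under $Q$.

### A.1 Proofs for Theorem 1 and Corollary 1

*Proof of Theorem 1.* Let $f_i(v_i\mid v_{\mathrm{pa}(i)},z_i)$ be the conditional law of $v_i$ given $z_i$ under $P_i(v_i\mid v_{\mathrm{pa}(i)})\,q_i(dz_i\mid v_i,v_{\mathrm{pa}(i)})$. Define $\mathfrak C'$ by $Z_i\sim p_i$ and

$$V_i=\arg\max_v\,[\log f_i(v\mid V_{\mathrm{pa}(i)},Z_i)+\xi_{i,v}].$$

Fix $\sigma$, and at intervened nodes read $f_i$ as the point mass at $x_i$. Let $M$ be the law of $(V^\sigma,Z)$ in $\mathfrak C'$. Under both $Q$ and $M$, the law of $V_i$ given $(T_{i-1},Z_i)$ is $f_i$. Therefore $\mathrm{KL}(Q\|M)=\sum_j\varepsilon_j$, and marginalizing proves the first claim.

Next we recall the Gumbel coupling bound (see Angel and Spinka, 2019). Let $\mu,\nu$ be at TV distance $t$. With shared Gumbel variables, both samples equal a value $v$ in the common support with probability

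$$\Big[\sum_u\max\Big(\frac{\mu_u}{\mu_v},\frac{\nu_u}{\nu_v}\Big)\Big]^{-1}\ge\frac{\min(\mu_v,\nu_v)}{1+t}.$$

So they agree with probability at least $(1-t)/(1+t)\ge1-2t$.

Since $\xi_i$ is independent of $Z$ and $V^\sigma_{\mathrm{pa}(i)}$,

$$\Pr(\hat V_i^\sigma\ne V_i^\sigma)\le\mathbb E_M\min\{1,2\mathrm{TV}(f_i,d_i)\}\le\mathrm{TV}(Q,M)+2\,\mathbb E_Q\mathrm{TV}(f_i,d_i).$$

By Pinsker's inequality this is at most $\sqrt{\sum_j\varepsilon_j/2}+\sqrt{2\delta_i}$. By Cauchy-Schwarz it is at most $\sqrt{5\Gamma^\sigma/2}\le2\sqrt{\Gamma^\sigma}$. ∎

*Proof of Corollary 1.* If all gaps vanish, $\mathfrak C'$ has the true interventional distributions, and hence the true kernels. Its potential outcomes almost surely equal the local functions $\hat V_i^\sigma$.

Conversely, take $Z=U$ and decode with the given local functions. Given $V=v$, each structural equation constrains a single $U_i$. The exact posterior is therefore a product of one-layer kernels, with the prior at intervened nodes. Using it as the encoder gives $Q^\sigma=R^\sigma$. ∎

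### A.2 Proof for Theorem 2

Call the law of a random map $F:\Sigma\to\Sigma$ *admissible* if $F(x)\sim P(\cdot\mid x)$ for every $x$. The minimum defining $\kappa_t$ is over $t$ independent maps with admissible laws.

**Upper bound.** Fix $t$ and repeat an optimal $t$-tuple of laws periodically. Take $Z_0=V_0$ and $Z_j=F_j$, and encode with the SCM's exact posterior as in Corollary 1. Then every $\varepsilon_j$ is zero.

Node $j$ can compute $V_j$ if its neighborhood contains the root or an intervened node. It can also do so if $F_j\circ\dots\circ F_{j-L}$ is constant. Otherwise let it output a uniform value. These $L+1$ maps contain at least $L/t-2$ complete periods. For $L>2t$, a union bound over pairs of states gives, in every regime,

$$\delta_j\le|\Sigma|^2\kappa_t^{L/t-2}\log|\Sigma|.$$

Thus $\limsup g_L^{1/L}\le\kappa_t^{1/t}$ for every $t$.

**Lower bound.** Work in the observational regime. We may assume $\lambda_3>0$, so that $P$ has two different rows. Let $\Delta$ be the least positive TV distance between rows. Fix $u\in(0,1)$.

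*Step 1: a small $\varepsilon_j$ yields an admissible law.* Let $\mu_{j,x}$ be the law of $Z_j$ given $V_{j-1}=x$, so that $\varepsilon_j=\sum_x\pi(x)\mathrm{KL}(\mu_{j,x}\|p_j)$. When this is finite, put $r_{j,x}=d\mu_{j,x}/dp_j$. With $f_j$ as in A.1, define

$$E_j=\{z:|r_{j,x}(z)-1|\le u\ \text{ for all }x\},\qquad w_j(F)=\int_{E_j}\prod_xf_j(F(x)\mid x,z)\,p_j(dz).$$

We claim there is $c_0=c_0(P,u)>0$ such that $\varepsilon_j\le c_0$ implies $w_j\ge(1-u)w_j^*$ for some admissible law $w_j^*$.

Otherwise, take a sequence of counterexamples with $\varepsilon_j\to0$. By the inequalities of Pinsker and Markov, $\mathrm{TV}(\mu_{j,x},p_j)\to0$ and $p_j(E_j)\to1$. Since $\int f_j(y\mid x,z)\mu_{j,x}(dz)=P(y\mid x)$, it follows that $w_j\{F(x)=y\}\to P(y\mid x)$. There are finitely many maps, so a subsequence of the $w_j$ converges to an admissible $w^*$. Eventually $w_j\ge(1-u)w^*$ along this subsequence, a contradiction.

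*Step 2: the latents leave the state uncertain.* Consider a block in which $\varepsilon_j\le c_0$ for $a<j<b$. Let $Y,Y'$ be conditionally independent copies of $(V_a,\dots,V_{b-1})$ given $W_{b-1}$. With

$$h(v,z)=\pi(v_a)\prod_{a<j<b}r_{j,v_{j-1}}(z_j)f_j(v_j\mid v_{j-1},z_j),$$

we have

$$\Pr(Y=v,Y'=v')=\int\frac{h(v,z)h(v',z)}{\sum_{v''}h(v'',z)}\prod_{a<j<b}p_j(dz_j).$$

On $\prod_jE_j$ the denominator is at most $(1+u)^L$, and every $r$ is at least $1-u$. Put $c_u=(1-u)^3/(1+u)$. For paths $v,v'$ that differ in every coordinate, Step 1 gives

$$\Pr(Y=v,Y'=v')\ge\pi_{\min}^2c_u^L\prod_{a<j<b}w_j^*\{F(v_{j-1})=v_j,\ F(v'_{j-1})=v'_j\}.$$

Append to these $L$ admissible laws one that always merges states with equal rows, for example inverse-CDF sampling. By the definition of $\kappa_{L+1}$, some initial pair remains distinct under all $L+1$ maps with probability at least $\kappa_{L+1}$. On that event the two paths differ throughout and have different rows after $L$ steps. Summing over such paths,

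$$\Pr\big(P(\cdot\mid Y_{b-1})\ne P(\cdot\mid Y'_{b-1})\big)\ge\pi_{\min}^2c_u^L\kappa_{L+1}.$$

*Step 3: this uncertainty enters the gap.* By (F1), (F3) and (F2),

$$\varepsilon_b+\delta_b\ge I(Z_b,V_b;T_{b-1}\mid W_{b-1})\ge I(V_b;V_{b-1}\mid W_{b-1})\ge\tfrac12\Delta^2\pi_{\min}^2c_u^L\lambda_3^{L+1}.$$

In every block, the nodes $a<j\le b$ therefore contribute at least the minimum of this quantity and $c_0$. Since $k/n\to1/(L+1)$, we get $\liminf g_L^{1/L}\ge c_u\lambda_3$. Let $u\to0$.

The upper bound covered all regimes and the lower bound used only the observational one, so both claims follow. ∎

### A.3 Proofs for Proposition 1 and Corollary 2

*Proof of Proposition 1.* Under the prior, let all the following components be independent.

- $Z_0$ contains a draw of $V_0$.
- For $j\ge1$, $Z_j$ contains a random map $F_j$ with marginals $P_j$.
- For each multiple $c$ of $s$, $Z_{c+1}$ also contains an endpoint $Y_c\sim\pi_{c+s}$ and a table of paths $\Pi_c(x,y)$.

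The path $\Pi_c(x,y)$ is drawn from the law of $(V_{c+1},\dots,V_{c+s})$ under $do(V_c=x)$, conditioned on ending at $y$. If that event is null, use any path ending at $y$.

For $c<j\le c+s$, decode as follows. If $j$ is intervened on, output its assigned value. Otherwise, if some node in $(c,j)$ is intervened on, output $F_j(V_{j-1})$. In the remaining case, output the entry of $\Pi_c(V_c,Y_c)$ at position $j$. The root outputs its draw or its assigned value.

In every case $V_{c+s}$ depends only on nodes in $(c,c+s]$. No value depends on nodes upstream of the last preceding intervention. Hence the decoder has depth $2s-2$.

Define $Q^\sigma$ by its density

$$\frac{dQ^\sigma}{dR^\sigma}=\prod_{c:\ c+1\notin\mathbf X}\frac{P(V_{c+s}=Y_c\mid do(V_c))}{\pi_{c+s}(Y_c)}.$$

This draws each relevant endpoint from its correct law given $V_c$. The selected paths are then runs of the chain, so $V\sim P^\sigma$.

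Given $V=v$, each density factor and each decoding constraint involves only one $Z_i$. It involves $v$ and $\sigma$ only within distance $s-1$ of $i$. Thus $Q^\sigma(dz\mid v)$ is a two-way encoder of depth $s-1$. The gap is the expected logarithm of the density, which obeys the stated bound. ∎

*Proof of Corollary 2.* Apply Proposition 1 with $s=\lfloor L/2\rfloor+1$ and $\pi_j=\pi$. Bounding KL by $\chi^2$ gives $\tilde g_L\le4\tau_s^2/\pi_{\min}$, which proves the upper bound.

Under any decoder of depth $L$, the variables $V_0,V_{L+1},V_{2(L+1)},\dots$ are independent. By (1) and (F2),

$$\Gamma^\emptyset\ge k\,I(V_0;V_{L+1})\ge\tfrac k2\pi_{\min}^2\lambda_2^{2(L+1)}.$$

This proves the lower bound. ∎

### A.4 Proof for Theorem 3

**Part (a).** Put $\beta=3/N$ and $\alpha=(L+2)\beta$. Each $A_j(x)$ has at least $N/2$ elements, and the sets for distinct $x$ share at most one element. Hence

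$$P_j(A_j(x)\mid x)\ge1-\theta,\qquad P_j(A_j(x')\mid x)\le\beta\quad(x'\ne x).\tag{3}$$

Also, no value of a non-intervened variable has probability above $\beta$.

Fix a block $B=[a,b]$ without interventions. By (F1) and the chain rule,

$$\sum_{a<j\le b}\varepsilon_j+\delta_b=J+D,$$

where

$$J=\sum_{a<j\le b}I(Z_j;T_{j-1}\mid W_{j-1})+I(V_b;T_{b-1}\mid W_b),\qquad D=\mathrm{KL}(Q_{W_b,V_b}\|R_{W_b,V_b}).$$

Different blocks use disjoint terms of (2). It therefore suffices to prove

$$J\ge\log(1/\alpha)-3,\qquad D\ge\rho\log(1/\eta_B)-\log2.$$

*The bound on $J$.* Since $J\ge0$, assume $\alpha\le1$. Put $m=\lceil1/\alpha\rceil\le N$. We reveal a list of $m$ possible pasts and track the remaining uncertainty.

Let $\Lambda$ be a list containing $T_a$ at a uniformly random position, together with $m-1$ independent copies of $T_a$. For $a<j\le b$, let $\zeta_j$ be the randomized probability integral transform of $V_j$ under $Q(V_j\mid T_{j-1},Z_j)$, using fresh randomness. Set

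$$O_j=(\Lambda,W_j,\zeta_{a+1},\dots,\zeta_j),\qquad O_a=\Lambda.$$

The construction has three properties.

1. Given $T_{j-1}$, the variable $O_{j-1}$ is independent of $(Z_j,V_j)$.
2. The variable $\zeta_j$ is independent of $(T_{j-1},Z_j,O_{j-1})$.
3. The value $V_j$ is a function of $(T_{j-1},Z_j,\zeta_j)$. By induction, given $O_j$ it has at most $m$ possible values, one for each entry of $\Lambda$.

Write $h_j=H(V_j\mid O_j)$. Given $\Lambda$, the true position is uniform. The expected number of other entries with the same value of $V_a$ is at most $(m-1)\beta$. Using $\log(1+t)\le t$,

$$h_a\ge\log m-(m-1)\beta.\tag{4}$$

Next, $V_j$ nearly identifies its parent among the $m$ candidates. By (F3), property 1 and (3), the expected number of false candidates incident to $V_j$ is at most $(m-1)\beta$. The true parent fails to be incident with probability at most $\theta$, and the indicator of this failure has entropy at most $2\sqrt\theta$. Conditioning on that indicator gives

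$$H(V_{j-1}\mid O_{j-1},V_j)\le2\sqrt\theta+\theta\log m+(m-1)\beta\le(m+1)\beta.\tag{5}$$

By property 1,

$$I(Z_j;V_{j-1}\mid O_{j-1})\le I(Z_j;T_{j-1},O_{j-1}\mid W_{j-1})=I(Z_j;T_{j-1}\mid W_{j-1}).$$

Let $s_j=I(V_j;V_{j-1}\mid O_{j-1},Z_j)$. Expanding $s_j$ as a difference of entropies of $V_{j-1}$ and using (5),

$$s_j\ge h_{j-1}-I(Z_j;T_{j-1}\mid W_{j-1})-(m+1)\beta.\tag{6}$$

By property 2,

$$h_j\ge I(V_j;V_{j-1}\mid O_{j-1},Z_j,\zeta_j)=I(V_j,\zeta_j;V_{j-1}\mid O_{j-1},Z_j)\ge s_j.$$

Property 1 also gives $s_b\le I(V_b;T_{b-1},O_{b-1}\mid W_b)=I(V_b;T_{b-1}\mid W_b)$. Summing (6) over the $L+1$ steps and using (4),

$$J\ge\log m-\alpha(m+1)\ge\log(1/\alpha)-3.$$

*The bound on $D$.* Given $(W_b,V_b)$, construct a block sample $V'$ as follows.

- Draw fresh latents for the nodes up to $a$ from the prior.
- Using these latents and $W_b$, run the decoder at $a,\dots,b-1$.
- Set $V'_b=V_b$.

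If the input has law $R_{W_b,V_b}$, then $V'$ has the model's block law, because $d_b$ reads only $W_b$. It is invalid with probability $\eta_B$.

Now let the input come from $Q$, and let $\omega$ be the fresh randomness. The value $V'_a$ is independent of $V_a$, so $\Pr(V'_a\ne V_a)\ge1-\beta$. For $a<j\le b$, the value $V'_{j-1}$ is a function of $(\omega,T_{j-1})$. By (F3) and (3), the event

$$V'_{j-1}=V_{j-1}\quad\text{or}\quad V_j\notin A_j(V'_{j-1})$$

has conditional probability at least $1-\beta$ given $(\omega,T_{j-1})$. All $L+2$ events therefore hold together with probability at least $\rho$.

Suppose they hold and $V'$ is valid. If $V'_{j-1}\ne V_{j-1}$, then $V'_j$ lies in $A_j(V'_{j-1})$ and $V_j$ does not, so $V'_j\ne V_j$. By induction $V'_b\ne V_b$, which is false.

Thus $V'$ is invalid with probability at least $\rho$. Data processing applied to the indicator of invalidity gives $D\ge\rho\log(1/\eta_B)-\log2$.

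**Part (b).** Split the nodes into $k+1$ segments beginning at the multiples $c$ of $L+1$. Give every node the latents of the exact decoder from Corollary 3. Add to each $Z_c$ an independent uniform value in $\Sigma_c$ and an independent flag that is on with prior probability $\eta$. Add to every other $Z_j$ an independent random map $F_j$ with marginals $P_j$.

If its flag is off, a segment outputs the exact decoder's values. If its flag is on, it starts from the value stored in $Z_c$ and applies the maps $F_j$. This decoder has depth $L$. A block meets two segments, so its law is within $2\eta$ of the truth.

The encoder turns all flags on and stores $V_c$ in $Z_c$. It draws $F_j$ conditioned on $F_j(V_{j-1})=V_j$, and draws the remaining components from the prior. This is a one-layer encoder.

All terms of (2) vanish except the $\varepsilon_c$. Each flag costs $\log(1/\eta)$, and the value stored at the root costs nothing. Since $|A_c(x)|=|\Sigma_c|/N$, each other stored value costs at most $\max_x\mathrm{KL}(P_c(\cdot\mid x)\|\mathrm{uniform})\le\log N$. Summing gives the bound. ∎

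### A.5 Proofs for Corollaries 4 and 5

*Proof of Corollary 4.* A node lies in at most two blocks, so $k'\ge k/2$ blocks contain no intervention. By Theorem 3(a) and Jensen's inequality, their average $\eta_B$ is at least

$$\eta_0=\exp\big(-(2C+4+|\log\alpha|)/\rho\big).$$

Set $\theta_0=\min\{N^{-2},\eta_0/(2L+2)\}$, and count the invalid blocks among these $k'$.

Under the model, the count has mean at least $k'\eta_0$. Non-adjacent blocks read disjoint latents and have disjoint nodes, so the variance is at most $k'$.

Under the truth, the mean is at most $k'(L+1)\theta\le k'\eta_0/2$. Failures of incidence on different edges of these blocks are independent, so the variance is again at most $k'$.

Chebyshev's inequality at the threshold $\tfrac34k'\eta_0$ gives $\mathrm{TV}\ge1-64/(k\eta_0^2)$. ∎

*Proof of Corollary 5.* A shortest directed path in a mutilated graph is induced in $G$. Indeed, a chord would enter a non-initial node of the path. That node is not intervened on, so the chord would survive and shorten the path. Hence, for $L\ge\ell(G)$, the set $B_L^\sigma(i)$ contains all ancestors of $i$ in the mutilated graph, and Corollary 1 applies.

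For $2\le L<\ell(G)$, place the point-line SCM with $\theta=0$ on an induced path with $L+1$ edges. Make all other variables independent coins. Corollary 3 supplies an exact decoder of depth $2$.

Let $\sigma$ intervene on all nodes off the path, and let $Z_{\rm off}$ be their latents. Under a forward encoder, $Z_{\rm off}$ is independent of the variables and latents on the path. Fixing $Z_{\rm off}=z$ leaves a chain iVGAE of depth $L$ with a forward encoder. Call its gap $\Gamma(z)$. The chain rule gives

$$\Gamma^\sigma\ge\mathrm{KL}(Q_{Z_{\rm off}}\|p_{\rm off})+\mathbb E_Q\,\Gamma(Z_{\rm off}).$$

Suppose $R_V^\sigma=P^\sigma$. Then, for prior-almost every $z$, the chain decoder is almost surely valid, and Theorem 3(a) gives $\Gamma(z)=\infty$. If the first term above is finite, this also holds for $Q$-almost every $z$. In either case $\Gamma^\sigma=\infty$. ∎
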